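# Undecidability of non-classically constrained analytic interpolation: a first-order plant with semialgebraic uncertainty and one delay or several sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust stabilization of a scalar plant can be posed as an analytic interpolation problem in which the interpolant must avoid a frequency-dependent set. Ringh, Karlsson and Lindquist asked for necessary and sufficient conditions for its solvability. We prove that no algorithm decides solvability, even for the plant $(s+1)/(s-1)$, which gives a single interpolation condition. The perturbations are real and stable and form a connected set. Each consists of a direct path and at most one delayed path, with coefficients and normalized delay ranging jointly over semialgebraic sets. In our instances, either a constant gain is robustly stabilizing or no linear time-invariant controller is. We also prove undecidability without delays, when the same plant is measured by several uncertain sensors with complex coefficients.

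## I. Introduction

A basic question in robust control is whether one controller can stabilize every plant in a given set. For single-input single-output (SISO) plants, several cases have exact answers. Uncertain gains and frequency-weighted balls of plants both lead to Nevanlinna–Pick interpolation, so a Pick matrix settles the question [1]–[3]. For a minimum phase plant whose only unstable pole is $p>0$, the maximum delay margin is $2/p$ [4]. Convex rank-one uncertainty leads to a convex problem [5], and nondegenerate affine segments of square plants admit an exact decision procedure [6].

Ringh, Karlsson and Lindquist [7], extending their work on delay margins [8], gave a common framework for connected sets of stable perturbations. In it, the complementary sensitivity function must satisfy the usual interpolation conditions and avoid a forbidden set that moves with frequency. They derived a sufficient condition for solvability, asked which of these problems can be solved analytically, and left necessary and sufficient conditions as an open problem.

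Known negative results do not answer this question. Simultaneous stabilizability of three plants cannot be expressed by arithmetic operations and sign tests [9], but this does not exclude an algorithm. Robust stability with many delays is NP-hard [10]. Undecidability is known for switched and nonlinear systems [11] and for stability under model predictive control [12]. We know of no earlier algorithmic undecidability result for robust linear time-invariant (LTI) stabilization of a plant with one input.

In this work we show that the interpolation problem of [7] is undecidable, with one interpolation point and one uncertain delay. The construction starts from an observation in [7], [8]: an uncertain delay closes the gap through which the Nyquist curve has to pass. We turn this gap into a combination lock. Several subfamilies of perturbations each block it at most frequencies, and the curve can pass only where all of them leave it open. Such a frequency exists exactly when a given Diophantine system has a solution.

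We also show that the delay can be replaced by extra sensors, if complex coefficients are allowed, as they are for the phase uncertainty in [7]. The uncertainty then still has rank one, so connected rank-one uncertainty behaves very differently from the convex case of [5].

Both proofs reduce from Hilbert's tenth problem [13]. Encoding many integers in one real variable goes back to Richardson and Wang [14], [15]. Their expressions combine many oscillating terms, whereas one delay supplies only one at a time. Closest to our arithmetic lemma is a representation of Matiyasevich and Robinson [16], which uses two integer variables and a conjunction of conditions, each saying that an interval contains an integer. We need a single real variable, and obtain it from the near-integrality of powers of Pisot numbers [17].

Section II formulates the problem and Section III states the results. Section IV treats the scalar case and Section V the delay-free case. Section VI concludes, and two technical proofs are given in the appendix.

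## II. Background and problem formulation

### A. Notation

We write $\mathbb C_+$ for the open right half plane, $\mathbb D$ for the open unit disc, and $\mathcal H_\infty$ for the bounded analytic functions on the domain in question. A *unit* is a function in $\mathcal H_\infty$ that is bounded away from zero. The distance from a real number $y$ to the nearest integer is $\langle y\rangle$. Semialgebraic sets are always given by formulas with rational coefficients.

### B. Problem formulation

Consider the plants
$$P(s)=P_p(s)=\frac{s+1}{s-p},\qquad p>0 .$$
The plant output passes through a column $\Delta\in\mathcal H_\infty^m$ and is fed back negatively through a row $K$ of quotients of $\mathcal H_\infty$ functions. The nominal value of $\Delta$ is the first basis vector $e_1$. The SISO setting of [7] is the case $m=1$.

The controller $K$ *robustly stabilizes* $P$ with respect to a set $\Omega\ni e_1$ if
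$$\frac{1}{1+PK\Delta}\begin{bmatrix}1&P&K&PK\end{bmatrix}\ \text{ has entries in }\mathcal H_\infty\quad\text{for all }\Delta\in\Omega. \tag{1}$$
In that case $T=PK/(1+PKe_1)$ satisfies
$$T\in\mathcal H_\infty^{1\times m},\qquad T_1(p)=1,\qquad 1+T(\Delta-e_1)\text{ is a unit for all }\Delta\in\Omega. \tag{2}$$
Indeed, $T$ and $P(1-T_1)$ occur in (1) for $\Delta=e_1$. The inverse of $1+T(\Delta-e_1)$ is $(1+PKe_1)/(1+PK\Delta)$, which is a sum of two entries of (1).

For $m=1$, the forbidden sets of [7] are
$$\Lambda(i\omega)=\Big\{\frac1{1-\Delta(i\omega)}\;\Big|\;\Delta\in\Omega,\ \Delta(i\omega)\ne1\Big\}$$
and $\Lambda(\infty)$, the closure of the set of finite limits of $1/(1-\Delta_j(s_j))$ with $\Delta_j\in\Omega$, $s_j\in\bar{\mathbb C}_+$ and $|s_j|\to\infty$. The non-classically constrained interpolation problem [7, Thm. 5] asks for $T\in\mathcal H_\infty$, continuous on $\bar{\mathbb C}_+\cup\{\infty\}$, such that
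$$T(p)=1,\qquad T(i\omega)\notin\Lambda(i\omega)\ \text{ for all }\omega\in\mathbb R,\qquad T(\infty)\notin\Lambda(\infty). \tag{3}$$

### C. Assumptions on the set of perturbations

We call $\Omega$ *admissible* if it satisfies the assumptions of [7, Sec. II-D]:

- It contains $e_1$ and is bounded in $\mathcal H_\infty^m$.
- Its members are continuous up to the imaginary axis and nonzero at $p$.
- It is path-connected and sequentially compact under pointwise convergence on $\bar{\mathbb C}_+$.

An algorithm also needs a finite description of $\Omega$. A *one-delay family* is a finite union of sets
$$\{R_0(s,\theta)+R_1(s,\theta)e^{-2\pi\theta_1s}\mid\theta\in\Theta\},$$
where $R_0,R_1$ are rational functions with rational coefficients and $\Theta$ is a compact real semialgebraic set on which $\theta_1\ge0$.

### D. Diophantine systems

A *quadratic system* $\mathcal F$ is a finite set of quadratic forms in $v=(v_0,\dots,v_n)$ with integer coefficients. It is *solvable* if the forms have a common integer zero with $v_0=1$. Any Diophantine equation can be put in this form by naming intermediate products and homogenizing with $v_0$.

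By the Davis–Putnam–Robinson–Matiyasevich theorem [13], the unsolvable systems therefore cannot be enumerated by an algorithm, even for a suitable fixed $n$. In particular, solvability is undecidable.

## III. Undecidability of robust stabilization

**Theorem 1.** *From a quadratic system $\mathcal F$ one can compute a scalar one-delay family $\Omega$, admissible for every $p>0$ and with rational parts of order at most seven, such that the following holds.*

1. *If $\mathcal F$ is solvable, then for every $p>0$ some constant gain robustly stabilizes $P_p$, and the corresponding $T$ solves (3).*
2. *If $\mathcal F$ is not solvable and $p\ge1$, then neither (2) nor (3) has a solution. Hence no LTI controller robustly stabilizes $P_p$.*

Let $p_{\max}(\Omega)$ be the supremum of those $p$ for which $P_p$ can be robustly stabilized. This quantity generalizes the bound $p<2/\bar\tau$ for a delay in $[0,\bar\tau]$. Theorem 1 and Section II-D immediately give the following.

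**Corollary 2.** *Consider admissible scalar one-delay families $\Omega$.*

1. *No algorithm decides whether (3) has a solution for $p=1$.*
2. *For any class of LTI controllers containing the constant gains, no algorithm decides whether some member robustly stabilizes $P_1$.*
3. *No algorithm distinguishes $p_{\max}(\Omega)\le1$ from $p_{\max}(\Omega)=\infty$.*
4. *No sound system of finite, algorithmically checkable infeasibility certificates covers all infeasible instances of (3) with $p=1$.*

The second theorem involves no delays.

**Theorem 3.** *From a quadratic system $\mathcal F$ one can compute an integer $m$, depending only on $n$, and a set $\Omega\subset\mathcal H_\infty^m$ admissible for $p=1$, such that the following holds. The entries of each $\Delta\in\Omega$ are complex polynomials of degree at most four in $(s-1)/(s+1)$, with coefficients ranging over a compact connected semialgebraic set. If $\mathcal F$ is solvable, a stable, proper, real rational controller robustly stabilizes $P_1$. Otherwise no LTI controller does.*

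*In particular, robust stabilizability of $P_1$ with respect to such sets is undecidable for some fixed $m$.*

## IV. A combination lock in the Nyquist plane

This section proves Theorem 1.

### A. Arithmetic with one real variable

A *test* is a pair $(q,\gamma)$, where $q$ is a Laurent polynomial with rational coefficients and $\gamma\in\{\frac78,\frac32,\frac52\}$. A real number $x>0$ *passes* the test if $\langle q(x)\rangle<x^{-\gamma}$.

**Lemma 4.** *From $\mathcal F$ one can compute a finite set $\mathcal T$ of tests and an integer $x_0\ge4$ such that:*

1. *if some real $x\ge x_0$ passes all tests in $\mathcal T$, then $\mathcal F$ is solvable;*
2. *if $\mathcal F$ is solvable, there are arbitrarily large $x$ with $\langle q(x)\rangle\le\frac12x^{-\gamma}$ for all $(q,\gamma)\in\mathcal T$.*

*Proof.* See Appendix A. ∎

**Example 5.** Let $a$ and $B\gg|a|$ be integers, and let $x$ be the large solution of $x=B+a/x$. The other solution is $-a/x$, so $x^j+(-a/x)^j$ is an integer for every $j\ge1$. Thus $x$ differs from an integer by $a/x$, and $x^2$ by $-a^2/x^2$. Fractional parts of powers of $x$ reveal both a hidden integer and its square. Lemma 4 extends this to several integers and their products.

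### B. The set of perturbations

Choose an integer $d\ge1$ such that $|q(x)|+1\le x^d$ and $|q'(x)|\le x^d$ for all tests and all $x\ge2$. Put $N=2d+10$ and $h_0=x_0^{-N}$. For each test and each $x\ge x_0$, define the interval
$$I_{q,\gamma}(x)=|q(x)|+[x^{-\gamma},\,1-x^{-\gamma}].$$
It contains an integer exactly when $x$ fails the test. The set
$$\mathcal E=\{(0,0)\}\cup\{(x^{-N},x^{-N}y)\mid x\ge x_0,\ (q,\gamma)\in\mathcal T,\ y\in I_{q,\gamma}(x)\}$$
is semialgebraic. It is also compact, because $0\le y\le x^d$ and $N>d$.

We use the filter
$$Q(s)=\frac{2s^2+s+1}{s^2+s+2}.$$
Both $Q$ and $1/Q$ are stable, and
$$\frac1{Q(i\nu)}=\frac{2(1-\nu^2)^2-i\nu(1+\nu^2)}{4\nu^4-3\nu^2+1},\qquad \frac1{|Q(i\nu)|^2}=\frac{\nu^4-3\nu^2+4}{4\nu^4-3\nu^2+1}. \tag{4}$$
Hence $Q(i)=i$, and $Q(i\nu)$ lies in the closed first quadrant for $\nu\ge0$. Moreover,
$$\operatorname{Re}\frac1{Q(i\nu)}\ge\frac12\Big(\frac{1-\nu}{1+\nu}\Big)^2\quad(\nu\ge0),\qquad 1\le\frac1{|Q(i\nu)|}\le4\quad(0\le\nu\le1). \tag{5}$$

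With $\alpha,\lambda\in[0,1]$ throughout, define
$$\begin{aligned}
\mathcal M_1&=\{(\alpha+\lambda Q(hs))^3\mid \alpha^2+\lambda^2=1,\ 0\le h\le1\},\\
\mathcal M_2&=\{\alpha+\lambda/Q(hs)\mid \alpha+\lambda\ge\tfrac14,\ h_0\le h\le4\},\\
\mathcal M_3&=\{\alpha+\lambda\big(1/Q(hs)+1-e^{-2\pi ts}\big)\mid \alpha^2+\lambda^2=1,\ (h,t)\in\mathcal E\}.
\end{aligned}$$
At frequencies $\omega\ge1$, the values of $\mathcal M_1$ cover three quarters of the unit circle. The remaining quarter is covered by $\mathcal M_2$ up to the frequency $1/h_0$. Above that frequency it is covered by $\mathcal M_3$ whenever $\omega^{1/N}$ fails a test.

Let $\mathcal M=\mathcal M_1\cup\mathcal M_2\cup\mathcal M_3$ and
$$\Omega=\Big\{\frac{M(s)}{s+1}\;\Big|\;M\in\mathcal M\Big\}\cup\Big\{\frac{1+\theta s}{1+s}\;\Big|\;0\le\theta\le1\Big\}. \tag{6}$$
This is a bounded one-delay family, its rational parts have order at most seven, and it contains $1$. Its members are positive on the positive real axis. The parameter sets are compact and the members depend pointwise continuously on the parameters, which gives sequential compactness.

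Moving $(\alpha,\lambda)$ to $(1,0)$ joins any $M\in\mathcal M$ to $1$ by a norm-continuous path in $\mathcal M$. Then moving $\theta$ from $0$ to $1$ joins $1/(s+1)$ to $1$ in $\Omega$. Thus $\Omega$ is admissible for every $p>0$. Since $M(s)/(s+1)\to0$ uniformly at infinity, we have $\Lambda(\infty)=[1,\infty)$.

### C. The unsolvable case

Let $A_\kappa(s)=(1-\kappa s)/(1+\kappa s)$.

**Lemma 6.** *If $\mathcal F$ is not solvable, then for every $\omega\in\mathbb R$ and $\kappa\in[0,1]$ there is an $M\in\mathcal M$ with $M(i\omega)=A_\kappa(i\omega)$.*

*Proof.* By conjugate symmetry, assume $\omega\ge0$. Then $A_\kappa(i\omega)=e^{-i\varphi}$ with $\varphi=2\arctan\kappa\omega\in[0,\pi)$.

If $\varphi>\pi/2$, then $\omega>1$. Use $\mathcal M_1$ with $h=1/\omega$ and $\alpha+i\lambda=e^{i(2\pi-\varphi)/3}$.

If $\varphi\le\pi/2$ and $\omega\ge1/4$, take $h=1/\omega$, $\alpha=\cos\varphi$ and $\lambda=\sin\varphi$. For $\omega\le1/h_0$, this gives the required member of $\mathcal M_2$. For $\omega>1/h_0$, the number $x=\omega^{1/N}$ fails some test by Lemma 4, so some $I_{q,\gamma}(x)$ contains an integer $y$. With $t=hy$ we get a member of $\mathcal M_3$ whose value at $i\omega$ is $\alpha-i\lambda$.

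Finally, let $\omega<1/4$, and take $h=4$ and $\nu=4\omega$. By (4), the phase lag of $1/Q(i\nu)$ has tangent
$$\frac{\nu(1+\nu^2)}{2(1-\nu^2)^2}\ge\frac{2\omega}{1-\omega^2}\ge\tan\varphi .$$
Hence $e^{-i\varphi}=\alpha+\lambda/Q(i\nu)$ for some $\alpha,\lambda\ge0$. By (5), $\alpha^2+\lambda^2\le1\le\alpha+4\lambda$, so these parameters are allowed in $\mathcal M_2$. ∎

*Proof of Theorem 1, part 2.* Suppose that $T$ satisfies (2). Put $\Delta_0=1/(s+1)\in\Omega$ and
$$\tilde T=\frac{T\Delta_0}{1+T(\Delta_0-1)} .$$
Then $(s+1)\tilde T\in\mathcal H_\infty$ and $\tilde T(p)=1$. Furthermore,
$$1+\tilde T(M-1)=\frac{1+T(\Delta_0M-1)}{1+T(\Delta_0-1)}\quad\text{is a unit for every }M\in\mathcal M. \tag{7}$$

Consider $F_\kappa=1+\tilde T(A_\kappa-1)$ for $0\le\kappa\le1/p$. This path is norm-continuous, because $(A_\kappa-1)/(s+1)$ is. We have $F_0=1$ and $F_{1/p}(p)=0$. Since the units form an open set, there is a smallest $\kappa$ for which $F_\kappa$ is not a unit.

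This $F_\kappa$ is a uniform limit of zero-free functions and tends to $1$ at infinity. By Hurwitz's theorem it has no zero in $\mathbb C_+$. Hence $F_\kappa(s_j)\to0$ along a sequence $s_j\to i\omega$ with $\omega$ finite.

Choose $M$ for this $\omega$ and $\kappa$ by Lemma 6. Since $M-A_\kappa$ is continuous and vanishes at $i\omega$, also $1+\tilde T(s_j)(M(s_j)-1)\to0$. This contradicts (7), so (2) has no solution.

Now suppose that $T$ solves (3). For each $\Delta\in\Omega$, the function $1+T(\Delta-1)$ is continuous on $\bar{\mathbb C}_+\cup\{\infty\}$ and has no boundary zero. Since $\Delta$ is joined to $1$ by a norm-continuous path in $\Omega$, the argument principle shows that this function is a unit. Thus $T$ satisfies (2), which is impossible. ∎

### D. The solvable case

*Proof of Theorem 1, part 1.* Fix $p>0$. Take a large $x$ as in part 2 of Lemma 4, and let $K=k=x^N$. The implied constants below do not depend on $x$ or on $M$. We first show that
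$$M(i\omega)=\frac{p-i\omega}{k} \tag{8}$$
holds for no $M\in\mathcal M$ and no $\omega\in\mathbb R$. By symmetry, assume $\omega\ge0$.

For $M\in\mathcal M_1$, the argument of $M(i\omega)$ lies in $[0,3\pi/2]$. For $\omega>0$, the right side of (8) lies in the open fourth quadrant. For $\omega=0$ we have $M(0)\ge1/8>p/k$. So (8) fails on $\mathcal M_1$.

Suppose that (8) holds for some $M\in\mathcal M_2\cup\mathcal M_3$. Put $\nu=h\omega$, and set $t=0$ in the case of $\mathcal M_2$. Taking real parts gives
$$\alpha+\lambda\operatorname{Re}\frac1{Q(i\nu)}+\lambda(1-\cos2\pi\omega t)=\frac pk .$$
All three terms are nonnegative. Hence $\alpha\le p/k$, and so $\lambda\ge1/8$ for large $k$. By (5) and the inequality $1-\cos2\pi y\ge8\langle y\rangle^2$,
$$\nu=1+O(k^{-1/2}),\qquad\langle\omega t\rangle=O(k^{-1/2}). \tag{9}$$
The imaginary part of (8) now gives
$$\omega/k=\lambda+O(k^{-1/2}). \tag{10}$$
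For $M\in\mathcal M_2$ this is impossible when $k$ is large, since $\omega=\nu/h\le2/h_0$.

For $M\in\mathcal M_3$ we have $\lambda=1+O(1/k)$, so (9) and (10) give $hk=1+O(k^{-1/2})$. In particular $h\neq0$. Write $h=\xi^{-N}$ and $t=hy$, where $y\in I_{q,\gamma}(\xi)$ for some test. Since $k^{-1/2}=x^{-d-5}$, we get $\xi=x+O(x^{-d-4})$, and therefore
$$q(\xi)-q(x)=O(x^{-4}).$$
Also $y=O(x^d)$ and $\omega t=\nu y$, so (9) gives $\langle y\rangle=O(x^{-5})$. By the definition of $I_{q,\gamma}(\xi)$,
$$\xi^{-\gamma}\le\big\langle y-|q(\xi)|\big\rangle\le\langle y\rangle+\langle q(\xi)\rangle\le\tfrac12x^{-\gamma}+O(x^{-4}).$$
As $\gamma\le5/2$, this is false for large $x$. Hence (8) never holds.

Thus $s-p+kM(s)$ has no imaginary zero for any $M\in\mathcal M$. Its zeros in $\mathbb C_+$ lie in a bounded set independent of $M$, so their number is constant along a path from $M$ to $1$. For $M=1$ there are none, because $k>p$.

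For $\Delta=M/(s+1)$, the entries of (1) are polynomials of degree one divided by $s-p+kM(s)$. They therefore belong to $\mathcal H_\infty$. For the other members of (6), the denominator is the stable first-order polynomial $(1+k\theta)s+k-p$. So $K=k$ is robustly stabilizing.

Finally, the corresponding $T$ is rational and satisfies (2), which gives $T(p)=1$ and $T(i\omega)\notin\Lambda(i\omega)$. Also $T(\infty)=k/(k+1)\notin[1,\infty)$. Hence $T$ solves (3). ∎

## V. Several sensors and no delay

Put $z=(s-1)/(s+1)$, so that $P_1=1/z$. A *form* is an expression $\ell(z,X)=\sum_{j=1}^m\ell_j(z)X_j$, where the $\ell_j$ are complex polynomials of degree at most four.

**Lemma 7.** *From $\mathcal F$ one can compute $m$, depending only on $n$, and a compact path-connected semialgebraic set $\mathcal L$ of forms with the following properties. The set contains $X_1$, and none of its members is identically zero at $z=0$. Moreover:*

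1. *if some $X\in\mathcal H_\infty^m$ with $X_1=1$ satisfies $\ell(z,X(z))\ne0$ for all $z\in\mathbb D$ and $\ell\in\mathcal L$, then $\mathcal F$ is solvable;*
2. *if $\mathcal F$ is solvable, some real polynomial vector $X$ with $X_1=1$ satisfies these inequalities on $\bar{\mathbb D}$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 3.* Let $\Omega$ consist of the columns $w(\ell_1,\dots,\ell_m)^{\mathsf T}$ with $\ell\in\mathcal L$ and $|w|=1$. This set is admissible and has the stated structure.

Suppose that $\mathcal F$ is solvable, and take $X$ from part 2 of Lemma 7. By compactness there is a $k>0$ such that $k|\ell(z,X(z))|\ge2$ for all $z\in\bar{\mathbb D}$ and $\ell\in\mathcal L$. With $K=kX^{\mathsf T}$, the entries of (1) are polynomials in $z$ divided by the unit $z+kw\ell(z,X)$. So $K$ is robustly stabilizing.

Conversely, suppose that some controller is robustly stabilizing. By (2),
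$$1-T_1+w\ell(z,T)\ne0\quad\text{on }\mathbb D\text{ for all }|w|=1,\ \ell\in\mathcal L.$$
Thus $|1-T_1|\ne|\ell(z,T)|$ everywhere in $\mathbb D$. Since $T_1=1$ at $z=0$, continuity gives $|1-T_1|<|\ell(z,T)|$ on $\mathbb D$. Taking $\ell=X_1$ shows that $|T_1|>1/2$. Hence part 1 of Lemma 7 applies to $X=T^{\mathsf T}/T_1$, and $\mathcal F$ is solvable. ∎

## VI. Conclusions and future directions

The interpolation problem of [7] has no general solvability criterion that an algorithm can evaluate, even with one interpolation point and one delay. In particular, no terminating rule for choosing the shift in the method of [7] can turn that method into an exact test. With several sensors and complex coefficients, robust stabilizability is undecidable without any delay.

Exact criteria must therefore use more about $\Omega$ than admissibility. In Theorem 1, the delay lies in parallel with a direct path, and its range is coupled to a time constant. The theorem gives no uniform stability margin in the solvable case, and it does not cover gains, phases and delays that vary in independent intervals. We also leave open the scalar delay-free problem, and whether Theorem 3 holds with real coefficients or with two sensors.

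## Appendix

All implied constants in this appendix arise from finitely many explicit inequalities. In the proofs of part 1 of Lemmas 4 and 7, they can be computed from $\mathcal F$. In the proofs of part 2, they may also depend on the chosen solution.

### A. Proof of Lemma 4

In this subsection $m$ denotes an exponent. We begin with an expansion of the powers of a large root.

**Lemma 8.** *Let $a_0=B,a_1,\dots,a_L$ be real, put $a_j=0$ for $j>L$, and assume that $H:=1+\sum_{j\ge1}|a_j|\le B/2$. Let $x>1$ satisfy $x=\sum_{j=0}^La_jx^{-j}$. Define $\sigma_m$ by*
$$\sum_{m\ge1}\sigma_mt^m=-\log\Big(1-\sum_{j\ge0}a_jt^{j+1}\Big).$$
*Then, for all $m\ge1$,*
$$\frac{x^m}m=\sigma_m+\frac{a_m}B+\frac1{B^2}\Big(a_{m+1}-\frac12\sum_{\substack{i+j=m\\ i,j\ge1}}a_ia_j\Big)+E_m,\qquad|E_m|\le\frac{H^3}{B^3}. \tag{11}$$

*Proof.* Let $w(y)=\big(\sum_{j\ge1}a_jy^{-j}-y\big)/B$. On the unit circle, $|w|\le H/B\le1/2$. By Rouché's theorem, the polynomial
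$$y^{L+1}-\sum_{j=0}^La_jy^{L-j}=-By^L(1+w(y))$$
has $L$ roots $y_1,\dots,y_L$ in $\mathbb D$. The remaining root is $x$. Therefore
$$(1-xt)\prod_i(1-y_it)=1-\sum_ja_jt^{j+1},$$
and taking logarithms gives $x^m+\sum_iy_i^m=m\sigma_m$. The residue theorem and an integration by parts give
$$\sum_iy_i^m=\frac1{2\pi i}\oint_{|y|=1}\frac{y^mw'(y)}{1+w(y)}\,dy=-\frac m{2\pi i}\oint_{|y|=1}y^{m-1}\log(1+w(y))\,dy .$$
So $x^m/m-\sigma_m$ is the coefficient of $y^{-m}$ in $\log(1+w)$. Now (11) follows from $|\log(1+w)-w+w^2/2|\le|w|^3$. ∎

*The tests.* Put
$$j_\mu=3^{\mu+1}\ (0\le\mu\le n),\qquad J=\{j_0,\dots,j_n\},\qquad R=2j_n+1,\qquad D=(R+1)!,$$
and let $q_m(x)=x^m/(mD)$. A sum $m=j_\mu+j_\nu$ determines the unordered pair $\{\mu,\nu\}$. Since such an $m$ is an even multiple of three, neither $m$ nor $m+1$ belongs to $J$. Both are at most $R$.

For $f=\sum_{\mu\le\nu}f_{\mu\nu}v_\mu v_\nu\in\mathcal F$, let
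$$q_f=\sum_{\mu<\nu}f_{\mu\nu}\,q_{j_\mu+j_\nu}+2\sum_\mu f_{\mu\mu}\,q_{2j_\mu}.$$
The set $\mathcal T$ consists of the following tests:

- **(T1)** $(q_m,\frac78)$ for $1\le m\le R+1$.
- **(T2)** $(q_m,\frac32)$ for $1\le m\le R$ with $m\notin J$, and $(q_{j_0}-1/x,\frac32)$.
- **(T3)** $(q_f,\frac52)$ for $f\in\mathcal F$.

Expanding the logarithm shows that $\sigma_m-a_{m-1}$ is a sum of terms $\frac1l\times$ (a product of $l$ factors from $a_0,\dots,a_{m-2}$), with $2\le l\le m$. For $m\le R+1$ each such $l$ divides $D$. Hence
$$a_0,\dots,a_{m-2}\in D\mathbb Z\quad\Longrightarrow\quad\sigma_m-a_{m-1}\in D\mathbb Z\qquad(m\le R+1). \tag{12}$$

*Part 1.* Let $x$ be large and pass all tests. We show by induction on $m=1,\dots,R+1$ that
$$x=\sum_{j=0}^{m-1}a_jx^{-j}+\rho_mx^{-m}, \tag{13}$$
where $a_0,\dots,a_{m-1}\in D\mathbb Z$, the number $\rho_m$ is real, and $a_1,\dots,a_{m-1},\rho_m$ are all $O(x^{1/8})$.

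For $m=1$ this is the first test in (T1). It also gives $B=a_0=x+O(1)$.

Suppose that (13) holds for some $m\le R$. Apply Lemma 8 with $L=m$, last coefficient $\rho_m$, and exponent $m+1$. Together with (12), this gives
$$q_{m+1}(x)\equiv\rho_m/D+O(x^{-7/4})\pmod 1 .$$
By (T1), there is an $a_m\in D\mathbb Z$ with $\rho_m-a_m=O(x^{-7/8})$. Setting $\rho_{m+1}=x(\rho_m-a_m)$ completes the induction.

Now apply Lemma 8 with $L=R+1$ and $a_{R+1}=\rho_{R+1}$. For $m\le R$ we have $\sigma_m\in D\mathbb Z$ by (12), so
$$q_m(x)\equiv\frac{a_m}{DB}+O(x^{-7/4})\pmod1 .$$
The right side is $O(x^{-7/8})$, and $a_m/D$ is an integer. Hence (T2) forces $a_m=0$ for $m\notin J$, $1\le m\le R$. Since $1/x=1/B+O(x^{-2})$, it also forces $a_{j_0}=D$.

Put $v_\mu=a_{j_\mu}/D$. Then $v$ is an integer vector with $v_0=1$. By (11) and the properties of $J$,
$$q_f(x)\equiv-\frac{Df(v)}{B^2}+O(x^{-21/8})\pmod 1 .$$
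The right side is $O(x^{-7/4})$, so (T3) gives $f(v)=O(x^{-1/2})$. As $f(v)$ is an integer, it is zero. Each of these steps is valid once $x$ exceeds a computable bound, which we take as $x_0$.

*Part 2.* Let $v$ be a solution. Put $a_{j_\mu}=Dv_\mu$, and $a_j=0$ for all other $j\ge1$. Let $B\to\infty$ in $D\mathbb Z$. By the intermediate value theorem, $x=B+\sum_{j\ge1}a_jx^{-j}$ has a solution in $(B-1,B+1)$ for large $B$.

Now $H$ is fixed. By (11) and (12), the quantities $\langle q(x)\rangle$ in (T1), (T2) and (T3) are $O(x^{-1})$, $O(x^{-2})$ and $O(x^{-3})$, respectively. Each is eventually at most $\frac12x^{-\gamma}$. ∎

### B. Proof of Lemma 7

The proof forces some components of $X$ to be nearly constant and to obey multiplication rules. It then obtains integers from the phase of an extremal outer function; see [18] for the Hardy space facts used.

First replace each $v_j$, $j\ge1$, by a difference of two new unknowns. We may then assume that a solvable $\mathcal F$ has a solution with all coordinates positive.

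*Constraints expressed by forms.* Since $X_1=1$, affine expressions in $X_2,\dots,X_m$ can be regarded as forms. The inequality $\operatorname{Re}A>0$ holds at a point exactly when none of the forms
$$\lambda A+(1-\lambda)wX_1,\qquad 0\le\lambda\le1,\quad|w|=1,\quad\operatorname{Re}w\ge0,$$
vanishes there. Similarly, $|A'|<|A|$ holds exactly when none of the forms $A+wA'$, $|w|\le1$, vanishes. We use the second construction only when $\operatorname{Re}A>0$ is also imposed. All resulting forms are then joined to $X_1$ by paths.

*Variables.* Introduce the symbols $c=(\eta,b_0,\dots,b_n,y_0,\dots,y_n)$ and the monomial $\Gamma(c)=\eta^{10}\prod_jb_j^4$. Let $r$ be its degree. Besides $X_1$, the components of $X$ are named $\varepsilon$, $Z$, $Y_0,\dots,Y_n$, and $u_\alpha$ for each monomial $c^\alpha$ with $1\le|\alpha|\le r$.

Put $u_0=1$. For a polynomial $g=\sum g_\alpha c^\alpha$ of degree at most $r$, write $[g]=\sum g_\alpha u_\alpha$. Define the forms
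$$F_j=[\eta b_j]+z(1+4z^2)\big([b_jy_j]+zY_j\big).$$

*The set $\mathcal L$.* Let $\eta_0>0$ be a small rational number, fixed below. We impose the following constraints for all indices, all $a\in[-1,1]$, and all $|w|=|\zeta|=1$ with $\operatorname{Re}\zeta\le0$.

- **(C1)** For $1\le|\alpha|\le r$, the forms $(1\pm i)\varepsilon$, $\ 1-wu_\alpha$ and $\varepsilon\pm i(u_\alpha-a)$ have positive real part.
- **(C2)** For each symbol $c_l$ and $1\le|\alpha|<r$,
$$\big|[c_lc^\alpha]-a[c^\alpha]\big|<\big|\varepsilon-i([c_l]-a)\big|.$$
- **(C3)** The following forms have positive real part, where $f\in\mathcal F$:
$$[c_l],\quad[\eta_0-\eta],\quad[y_0-11\eta],\quad[12\eta-y_0],\quad[\eta^2\pm f(y)],\quad[\Gamma]-(3r+1)\varepsilon.$$
- **(C4)** The following forms have positive real part:
$$[\eta(1+\eta^4)]-wF_j,\qquad[\eta(1+\eta^4)b_j^2]-wF_j+(1-\bar\zeta z)Z .$$

Let $\mathcal L$ be the resulting set of forms. It is compact, semialgebraic and path-connected, and it contains $X_1$. At $z=0$, each member either equals $wX_1$ or has a nonzero coefficient on some other variable.

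*An extremal function.* For $0<b<1$, put
$$\tau=\frac4\pi\log\frac1b,\qquad G_b(z)=b\,e^{\tau\arctan z}.$$
This is a unit on $\mathbb D$, with modulus $1$ on the open right half circle and $b^2$ on the open left half circle. With $\beta=4\pi/\log3\in(11,12)$, we have
$$G_b(0)=b,\qquad G_b'(0)=b\tau,\qquad G_b(\pm i/2)=b\,e^{\pm2\pi i\tau/\beta}. \tag{14}$$

*Part 1.* Let $X$ satisfy the constraints on $\mathbb D$. Put $\delta=\operatorname{Re}\varepsilon(0)>0$, and give each symbol the value $c_l=\operatorname{Re}[c_l](0)$. By (C1) and (C3), $0<c_l<1$, $\eta<\eta_0$, and $11<y_0/\eta<12$.

By (C1), $|\varepsilon(0)|\le\sqrt2\,\delta$ and $|[c_l](0)-c_l|\le\delta$. Apply (C2) at $z=0$ with $a=c_l$. Induction on the degree gives
$$|u_\alpha(0)-c^\alpha|\le3|\alpha|\delta .$$
The last constraint in (C3) then yields $\delta<\Gamma(c)$. In particular,
$$\sqrt\delta<\eta^5b_j^2\quad\text{for every }j. \tag{15}$$

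By (C1), $|\operatorname{Im}u_\alpha|\le\min\{1,\operatorname{Re}\varepsilon\}$. So the mean of $(\operatorname{Im}u_\alpha)^2$ over the unit circle is at most $\delta$, and Parseval's identity gives $\|u_\alpha-u_\alpha(0)\|_{\mathcal H_2}^2\le2\delta$. Thus every polynomial $g$ used above satisfies
$$\big\|[g]-g(c)\big\|_{\mathcal H_2}=O(\sqrt\delta). \tag{16}$$

Fix $j$, let $\tau_j$ correspond to $b_j$, and put $\psi=F_j/(\eta G_{b_j})$. Take radial limits in (C4), letting $z\to\zeta$ in the second constraint. Since $Z$ is bounded, we obtain almost everywhere
$$|F_j|\le\operatorname{Re}[\eta(1+\eta^4)]\ \text{ on the right half circle},\qquad|F_j|\le\operatorname{Re}[\eta(1+\eta^4)b_j^2]\ \text{ on the left}.$$
By (15) and (16), the mean of $|\psi|$ over the circle is at most $1+O(\eta^4)$, and $\psi(0)=1+O(\eta^4)$. Hence the mean of $|\psi|-\operatorname{Re}\psi$ is $O(\eta^4)$.

Since $(\operatorname{Im}\psi)^2=(|\psi|-\operatorname{Re}\psi)(|\psi|+\operatorname{Re}\psi)$, the Cauchy–Schwarz inequality shows that the mean of $|\operatorname{Im}\psi|$ is $O(\eta^2)$. The Schwarz integral formula now gives
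$$\psi(z)=1+O(\eta^2)\quad(|z|\le\tfrac12),\qquad\psi'(0)=O(\eta^2). \tag{17}$$

By (15) and (16), $F_j(i/2)=[\eta b_j](i/2)=\eta b_j(1+O(\eta^4))$. So (14) and (17) imply that $\tau_j=\beta v_j+O(\eta^2)$ for some integer $v_j$. Computing $F_j'(0)$ in two ways gives
$$b_jy_j+O(\sqrt\delta)=\eta b_j\big(\tau_j\psi(0)+\psi'(0)\big).$$
As $y_j<1$, this first shows that $\tau_j=O(1/\eta)$, and then that
$$y_j/\eta=\beta v_j+O(\eta^2).$$

For small $\eta_0$, the inequality $11<y_0/\eta<12$ forces $v_0=1$. By (C3), $|f(y)|<\eta^2+O(\delta)\le2\eta^2$. On the other hand,
$$f(y)/\eta^2=\beta^2f(v)+O(\eta).$$
Since $f(v)$ is an integer, it is zero. None of the implied constants depends on $\eta_0$, so a sufficiently small $\eta_0$ can be computed. Thus $\mathcal F$ is solvable.

*Part 2.* Let $v$ be a positive solution. Put $\tau_j=\beta v_j$ and $b_j=e^{-\pi\tau_j/4}$. Choose $0<\eta<\eta_0$ so small that $y_j=\eta\tau_j<1$ for all $j$. Take the constant functions $u_\alpha=c^\alpha$ and $\varepsilon=\Gamma(c)/(3r+2)$. Then (C1) and (C3) hold. So does (C2), because
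$$|(c_l-a)c^\alpha|<\sqrt{\varepsilon^2+(c_l-a)^2}.$$

Fix $j$. Choose a sequence of smooth, conjugation-symmetric functions on the circle with values in $[b_j^2,1]$. Take them equal to $b_j^2$ on the closed left half circle and converging pointwise to $1$ elsewhere. The outer functions with these moduli, normalized to be positive at $0$, are continuous on $\bar{\mathbb D}$ and converge locally uniformly to $G_{b_j}$.

Approximate them uniformly by real polynomials, with errors tending to zero, and multiply by $\eta$. By (14), we can then add real cubic polynomials tending to zero to achieve
$$F(0)=F(\pm i/2)=\eta b_j,\qquad F'(0)=b_jy_j .$$
A polynomial $F$ far enough along this sequence satisfies $|F|<\eta(1+\eta^4)$ on $\bar{\mathbb D}$, and $|F|<\eta(1+\eta^4)b_j^2$ on the closed left half circle. The four interpolation conditions say that $F=F_j$ for a real polynomial $Y_j$.

The first constraint in (C4) now holds. The second holds strictly at $z=\zeta$, and $\operatorname{Re}(1-\bar\zeta z)\ge|z-\zeta|^2/2$ on $\bar{\mathbb D}$. By compactness, it holds for all $z$, $\zeta$, $w$ and $j$ when $Z$ is a sufficiently large positive constant. ∎
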